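# Strategyproof Mechanisms for Additively Separable Hedonic Games with Few Enemies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In additively separable hedonic games without negative valuations, forming the grand coalition is optimal and strategyproof. With valuations in $\{-1,0,1\}$, the known welfare guarantees of strategyproof mechanisms deteriorate with the number $n$ of agents. We ask what happens when every agent has, and may declare, at most $k$ enemies, while friendships are unrestricted. We give a randomized mechanism without payments that is strategyproof in expectation and has approximation ratio $128k+2$, whatever $n$ is. We show that $\Omega(k)$ is necessary for $n\ge k$. We then classify all fixed finite sets of admissible values containing $0$. According to an explicit criterion, the best ratio is $1$, or lies between $\Omega(k/\log k)$ and $O(k)$ for $n\ge k$, or is unbounded already for $k=1$. The mechanisms use the core numbers of the friendship graph to decide how often an agent must meet her enemies.

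## 1 Introduction

When pupils are divided into classes, or employees into teams, the organizer often asks whom they would like to be with, and lets them name a few people to avoid. The answers are useful only if nobody gains by distorting them.

Hedonic games [5] model such situations. In *additively separable hedonic games* (ASHGs) [3], each agent gives a value to every other agent and adds up the values of her coalition mates. Flammini, Monaco and Zhang [10] studied how well strategyproof mechanisms without payments can approximate the optimal social welfare. For non-negative values nothing is lost. For *duplex* values, those in $\{-1,0,1\}$, they proved lower bounds of $n-2$ for deterministic mechanisms and $2-\epsilon$ for randomized ones. Their instances contain agents with $n-2$ enemies.

Is the difficulty caused by the presence of enemies, or by how many of them one agent can name? The answer is not evident even with one enemy each. The grand coalition may have negative welfare, and pairs may lose a linear factor. If we form random groups and withdraw whoever meets an enemy, an agent with many friends will conceal her enemy. If we expel the enemy instead, we may always expel a controversial agent on whom all the welfare depends. Indeed, the cap does not limit how many agents dislike the same person.

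**Our Contribution.** We assume that true and declared valuations contain at most $k\ge1$ negative values per agent, where $k$ is known. We consider randomized mechanisms that are strategyproof in expectation. Our main result is that, for duplex valuations, the number of agents then plays no role: the best ratio is $\Theta(k)$ for all $n\ge k$.

More generally, let the values come from a set $D$ containing $0$ and numbers of both signs. We call $D$:

- *friend-dominant* if $a+b\ge0$ for all $a>0>b$ in $D$;
- *enemy-dominant* if $a+b\le 0$ for all $a>0>b$ in $D$;
- *interleaved* if it is neither.

The *spread* of $D$ is $\lambda=\sup\{|b|/a : a,b\in D,\ a>0>b\}$. Table 1 lists our bounds, which cover every finite $D$ containing $0$.

| Values | Lower bound | Upper bound |
|---|---|---|
| all $\ge0$, or all $\le 0$ | $1$ | $1$ |
| $\{-1,0,1\}$ | $\Omega(k)$ | $128k+2$ |
| friend-dominant | $\Omega(k/\log k)$ | $128k+2$ |
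| enemy-dominant, $\lambda<\infty$ | $\Omega(k)$ | $320\lceil\lambda k\rceil+2$ |
| interleaved | unbounded, even for $k=1$ | none |

*Table 1: Ratios with at most $k$ enemies per agent. The asymptotic lower bounds are for fixed $D$ and any $n\ge k$.*

Both mechanisms read only the signs of the declarations. The one for friend-dominant values, which include the duplex ones, uses polynomially many arithmetic operations. We make no such claim for the other. The lower bounds hold regardless of running time.

**Related Work.** The closest work is [10], with its journal version [8]. For duplex valuations, ratio $n$ is easy to obtain by pairing the agents at random and dissolving the pairs that contain an enmity. We know of no earlier strategyproof guarantee sublinear in $n$ for these valuations, even for $k=1$.

Wright and Vorobeychik [16] study team formation with size constraints. Flammini, Kodric and Varricchio [9] obtain a constant randomized ratio under friends appreciation, where an enemy is worth $-1/n$ and nobody is neutral. Ferraioli, Fomenko and Varricchio [7] weaken strategyproofness to non-obvious manipulability. Without incentives, Bullinger et al. [4] prove that duplex welfare is NP-hard to approximate within $n^{1-\epsilon}$. Schierreich and Schlotter [14] consider few enemies when studying the complexity of individual rationality.

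We borrow several tools. Realizing a scaled fractional solution exactly, so as to preserve incentives, is an idea of Lavi and Swamy [11], used without payments by Dughmi and Ghosh [6]. Sequentially calibrated coins appear, for instance, in [2]. Graph cores, which are unrelated to core stability, come from [15], and the ordering in Lemma 3 from [12]. The effect of one edge on core numbers is known from dynamic algorithms [13]. We prove all the facts that we use.

**Paper organization.** Section 2 gives the definitions and Section 3 the lower bounds. Sections 4 and 5 present the mechanisms for friend-dominant and enemy-dominant valuations. Section 6 discusses open problems.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\geq 2$, and let $D\subseteq\mathbb R$ contain $0$. Agent $i$ has a private valuation $v_i:N\to D$ with $v_i(i)=0$. Agent $j$ is a *friend* of $i$ if $v_i(j)>0$, and an *enemy* if $v_i(j)<0$. Every agent has at most $k$ enemies. An outcome is a partition of $N$ into coalitions. The utility of $i$ is the sum of $v_i(j)$ over her coalition, and the social welfare $SW$ is the sum of the utilities.

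Each agent declares a valuation $d_i$, subject to the same restrictions. We say that $i$ *likes* $j$ if $d_i(j)>0$, and *rejects* $j$ if $d_i(j)<0$. A mechanism maps $\mathbf d=(d_1,\dots,d_n)$ to a distribution over outcomes.

A mechanism is *strategyproof* (in expectation) if declaring $v_i$ maximizes the expected utility of every agent $i$, for all declarations of the others. It has *approximation ratio* $r$ if $\mathrm{OPT}(\mathbf d)\le r\cdot\mathbb E[SW]$ for every $\mathbf d$, where $\mathrm{OPT}$ is the maximum welfare. A finite ratio implies $\mathbb E[SW]\ge0$, so the mechanism is *acceptable* in the sense of [10].

If $D$ has no negative values, the grand coalition is always optimal. If it has no positive values, singletons are. From now on $D$ has both.

**Graph representation.** The *friendship graph* $G$ of $\mathbf d$ is the undirected graph on $N$ in which $ij$ is an edge if at least one of the two agents likes the other. A pair is *hostile* if at least one of its agents rejects the other. Thus, in a hostile edge, one agent likes the other and is rejected by her. The *weight* of a pair is $w_{ij}=d_i(j)+d_j(i)$.

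The *$t$-core* of $G$ is the union of all vertex sets that induce minimum degree at least $t$. If nonempty, it is itself such a set. The *core number* $\kappa(i)$ is the largest $t$ for which $i$ is in the $t$-core. Given a positive integer $T$, define
$$g_i=\frac{T}{\max\{T,\kappa(i)\}},\qquad h_i=1-g_i .$$
Agent $i$ is *heavy* if $h_i>0$, that is, if she is in the $(T+1)$-core. Adding edges never decreases any $h_i$. For every pair,
$$\max\{g_i,g_j\}\le 1-h_ih_j\le g_i+g_j. \tag{1}$$

## 3 General valuations

We first show that a cap is of no help for interleaved values. The proof adapts the exaggeration arguments of [10, Theorem 1] and [7, Proposition 2].

**Theorem 1.** *If $D$ is interleaved, no strategyproof mechanism has a finite approximation ratio, even for $k=1$.*

*Proof.* For $a>0>b$ in $D$, let $d_1(2)=a$ and $d_2(1)=b$, and let all other values be $0$. Let $p(a,b)$ be the probability that agents 1 and 2 are together. Agent 1 wants to maximize $p$, so strategyproofness makes $p$ independent of $a$. Agent 2 wants to minimize $p$, so $p$ is also independent of $b$.

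The expected welfare is $(a+b)p$. A choice with $a+b<0$ forces $p=0$. A choice with $a+b>0$ then has zero expected welfare and a positive optimum. ∎

For the remaining sets, the ratio must grow with $k$. The reason is a form of adverse selection [1]: the agents who are useful in a large coalition dislike being there, and can pretend to be useless.

**Theorem 2.** *Fix $D$ with values of both signs, and let $n\ge k$. Every strategyproof mechanism has ratio $\Omega(k/\log k)$. If $a+b\le0$ for some $a>0>b$ in $D$, the ratio is $\Omega(k)$.*

*Proof.* After scaling, $\{-\eta,0,1\}\subseteq D$ for some $\eta>0$, with $\eta\ge1$ in the second case. Put $\rho=\min\{1,\eta\}$ and $m=\lfloor 8\eta^2/\rho^2\rfloor$, so that
$$7\eta^2/\rho^2\le m\le 8\eta^2/\rho^2 .$$
Take a set $Y$ of $2q$ agents and a disjoint set $X$ made of $m$ groups of $\lceil 3\eta q/(\rho m)\rceil$ agents each. Choose the largest $q$ with $|X|+|Y|\le k$. For large $k$, we have $q=\Theta(k)$ and $|X|=3\eta q/\rho+O(1)$.

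We need a set $R\subseteq X\times Y$ with $|R|\ge\frac78\rho|X||Y|$ and
$$|R\cap(A\times B)|\le\rho|A||B|+\beta(|A|+|B|)\quad\text{for all }A\subseteq X,\ B\subseteq Y. \tag{2}$$
If $\eta\ge1$, take $R=X\times Y$ and $\beta=0$. Otherwise take $\beta=32\ln k$, and include each pair independently with probability $15\rho/16$.

In the latter case, since $e^{1/16}-1\le1/15$, the left side $Z$ of (2) satisfies $\mathbb E[e^{Z/16}]\le e^{\rho|A||B|/16}$. By Markov's inequality, a given $(A,B)$ with $|A|+|B|=s\geq 1$ violates (2) with probability at most $k^{-2s}$. There are at most $k^s$ such choices, so (2) holds with probability tending to $1$. So does the bound on $|R|$, by the law of large numbers. Fix a suitable $R$.

Consider the following random instance, in which all unspecified values are $0$.

- Each $u\in X$ gives $-\eta$ to the other members of her group, and $1$ to each $y$ with $(u,y)\in R$.
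- Each $y\in Y$ gives $-\eta$ to the other members of $Y$.
- Independently, each $y\in Y$ is *tolerant* with probability $1/2$, and then gives $0$ to all of $X$. Otherwise she gives $-\eta$ to all of $X$.

Nobody has more than $k$ enemies. The coalition consisting of $X$ and the tolerant agents shows that
$$\mathbb E[\mathrm{OPT}]\ge\frac{|R|}2-\frac{\eta|X|^2}{m}-\eta q^2\ge\Big(\frac{21}8-\frac97-1\Big)\eta q^2-O(q)=\Omega(k^2).$$

Now run a strategyproof mechanism, and let $n_y$ count the other members of $Y$ in the coalition of $y$. A tolerant agent has utility $-\eta n_y$ and could declare the other type. By independence of the types,
$$\mathbb E[n_y\mid y\text{ tolerant}]\le\mathbb E[n_y\mid y\text{ not tolerant}].$$
Hence $\mathbb E[n_y]\ge2\,\mathbb E[n_y\mathbf 1_{y\text{ tolerant}}]$. If $t_C$ is the number of tolerant agents in coalition $C$, it follows that
$$\mathbb E\sum_{y\in Y} n_y\ge2\,\mathbb E\sum_C t_C(t_C-1). \tag{3}$$

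Let $a_C=|C\cap X|$. By (2) and $\rho\le\eta$, the pairs between $X$ and $Y$ contribute at most $\rho a_Ct_C+\beta|C\cap(X\cup Y)|$ to the welfare of $C$. By convexity, the pairs within $X$ contribute at most $-\eta(a_C^2/m-a_C)$. Together with (3), this gives
$$\mathbb E[SW]\le\mathbb E\sum_C\Big(\rho a_Ct_C-\frac{\eta a_C^2}m-2\eta t_C^2\Big)+(\beta+2\eta)k .$$
Since $\rho^2\le8\eta^2/m$, every summand is non-positive. The ratio is therefore $\Omega(k/(\beta+1))$. ∎

## 4 Friend-dominant valuations

In this section $D$ is friend-dominant. After scaling, $D\subseteq[-1,0]\cup[1,\infty)$.

Ideally, we would separate all hostile pairs and join every other pair with the same constant probability $c$. No such lottery exists. Suppose that $m$ agents reject $z$, another $m$ do not, and there are no other rejections. Give these agents labels $1$ and $-1$ respectively, and give $z$ the label $cm$. The expected sum of the squared label totals of the coalitions is $2m(1-c)-c^2m^2$, so $c\le\sqrt{2/m}$.

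We therefore let heavy agents meet their heavy enemies, since they have enough friendships to cover the welfare loss. An agent may then try to become lighter by hiding friends. Our lottery makes this cost her at least as much as it saves. We begin with two facts on cores.

**Lemma 3.** *The agents can be ordered so that $\kappa$ is non-decreasing and every $i$ has at most $\kappa(i)$ later neighbors.*

*Proof.* Repeatedly delete a vertex of minimum degree. When $i$ is deleted, the current minimum degree is her number of later neighbors, which is therefore at most $\kappa(i)$. When the first member of the $t$-core is deleted, the current minimum degree is at least $t$. Hence all later agents are in the $t$-core. ∎

**Lemma 4.** *Let $G^*$ be obtained from $G'$ by adding a set $A$ of edges, and let $h^*,h'$ be the corresponding vectors. For every agent $u$,*
$$h^*_u\le h'_u+\frac1T\sum_{ij\in A}(1-h'_ih'_j).$$

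*Proof.* The quantities $1-h_ih_j$ never increase as edges are inserted, so it suffices to treat a single edge $ij$.

Suppose that $\kappa^*(u)=t+1>\kappa'(u)$, and let $Q$ be the $(t+1)$-core of $G^*$. In $G'$, the set $Q$ induces minimum degree at least $t$, so $\kappa'(u)=t$. If both $i$ and $j$ were in the $(t+1)$-core of $G'$, the union of that core with $Q$ would induce minimum degree at least $t+1$ in $G'$. This contradicts $\kappa'(u)=t$, so we may assume $\kappa'(i)\le t$.

If $t<T$, then $h_u^*=0$. Otherwise,
$$h^*_u-h'_u=\frac{T}{t(t+1)}\le\frac{g'_i}T,$$
and (1) completes the proof. ∎

The next lemma supplies the lottery for both mechanisms. Set $c=1/(16T+1)$. The *rate* $x_{ij}$ of a pair is the probability that its agents are together, divided by $c$.

**Lemma 5.** *Let $T\ge4k$. Prescribe rate $1$ for every non-hostile edge, and any rate in $[h_ih_j,1]$ for every hostile edge $ij$. There is a lottery that has these rates on the edges and satisfies:*

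1. *$x_{ij}=h_ih_j$ for every hostile non-edge;*
2. *$h_ih_j\le x_{ij}\le(1+h_ih_j)/2$ for every non-edge.*

*Its parameters can be computed from the prescribed rates with polynomially many arithmetic operations.*

*Proof.* We mix two lotteries. In the *common lottery*, each agent $i$ independently enters one common coalition with probability $h_i$, and otherwise stays alone.

The *star lottery* uses the order of Lemma 3 and has two steps.

- Independently, each agent $i$ points to at most one later neighbor, choosing each with probability $p_i=g_i/(6T)$. Since $\kappa(i)g_i\le T$, she points to somebody with probability at most $1/6$. An agent who points to nobody is a *host*.
- An agent $i$ who points to $z$ *joins* $z$ if $z$ is a host, no agent rejected by $i$ points to $z$, and an independent coin of bias $r_{iz}$ succeeds.

Each host forms a coalition with those who join her, and everybody else stays alone. It remains to choose the biases.

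Put $\gamma=1/(16T)$, and let $s_{ij}$ be the probability that $i$ and $j$ join the same host. For a hostile pair, $s_{ij}=0$. For any pair and any biases,
$$s_{ij}\le\frac{p_i}{6}=\frac{g_i}{36T}\le\frac\gamma2(1-h_ih_j). \tag{4}$$

Consider an edge $iz$ with $i$ earlier than $z$. Let $b_{iz}$ be the probability that all conditions for $i$ to join $z$ hold, apart from the coin. These conditions concern the pointers of distinct agents, and $g_z\le g_i$. Hence, using (1),
$$b_{iz}\ge p_i\cdot\frac56\Big(1-\frac{k}{6T}\Big)\ge\frac{115\,g_i}{864\,T}\ge2\gamma g_i\ge\gamma(1-h_ih_z). \tag{5}$$
With $x_{iz}$ denoting the prescribed rate, set
$$r_{iz}=\frac{\gamma(x_{iz}-h_ih_z)-s_{iz}}{b_{iz}} .$$

This definition is not circular. The number $s_{iz}$ involves only the coins for hosts later than $z$, so we can process $z$ from last to first. The numerator is non-negative, because $s_{iz}=0$ for a hostile edge, and by (4) for any other edge. By (5), $r_{iz}\le1$. Each $b_{iz}$ is a product of probabilities of independent events, and each $s_{iz}$ is a sum of at most $n$ such products. This gives the bound on the number of operations.

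In the star lottery, the endpoints of the edge $iz$ are together with probability $b_{iz}r_{iz}+s_{iz}=\gamma(x_{iz}-h_ih_z)$. The agents of a non-edge $ij$ are together with probability $s_{ij}$.

Run the common lottery with probability $c$, and the star lottery otherwise. Since $(1-c)\gamma=c$, every edge gets its prescribed rate. A non-edge gets rate $h_ih_j+s_{ij}/\gamma$, which gives property 1 and, by (4), property 2. ∎

In particular, every pair has a rate in $[h_ih_j,1]$.

**Mechanism $\mathcal M_F$.** *Set $T=4k$, prescribe rate $1$ for every edge, and run the lottery of Lemma 5.*

**Theorem 6.** *For friend-dominant valuations with at most $k$ enemies per agent, $\mathcal M_F$ is strategyproof in expectation and has approximation ratio $128k+2$.*

*Proof.* We first prove strategyproofness. Fix an agent $i$ and the declarations of the others. Let $G,h,x$ refer to her truthful declaration, and $G',h',x'$ to any other one.

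For every true friend $j$, we have $x_{ij}=1\ge x'_{ij}$. Let $J$ be the set of true friends not adjacent to $i$ in $G'$, and put
$$L=\sum_{j\in J}(x_{ij}-x'_{ij}).$$
The deviation costs her at least $cL$ in expected utility from friends.

By Lemma 5, $L\ge\frac12\sum_{j\in J}(1-h'_ih'_j)$. Adding the edges $ij$, for $j\in J$, to $G'$ produces a supergraph of $G$. Lemma 4 therefore gives
$$h_u\le h'_u+2L/T\quad\text{for every }u. \tag{6}$$

Let $\ell$ be a true enemy of $i$. If $\ell$ likes $i$, then $x_{i\ell}=x'_{i\ell}=1$. Otherwise $i\ell$ is a hostile non-edge under the truthful declaration, and (6) gives
$$x_{i\ell}=h_ih_\ell\le h'_ih'_\ell+4L/T\le x'_{i\ell}+4L/T. \tag{7}$$
There are at most $k$ enemies, each of absolute value at most $1$. So the deviation saves at most $4ckL/T=cL$, and is not profitable.

We now bound the ratio. Edges have non-negative weight, and non-edges have non-positive weight. Thus $\mathrm{OPT}\le W$, where $W$ is the total weight of the edges.

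Let $B$ be the set of heavy agents, and let $Z\le k|B|$ count the rejections on non-edges inside $B$. A hostile non-edge not contained in $B$ has rate $0$, so $\mathbb E[SW]\ge c(W-Z)$.

The set $B$ spans at least $2k|B|$ edges. Each of them carries a value of at least $1$, and together they carry at most $k|B|-Z$ rejections. Hence
$$W\ge2k|B|-(k|B|-Z)\ge2Z.$$
It follows that $\mathbb E[SW]\ge cW/2\ge \mathrm{OPT}/(128k+2)$. ∎

By Theorems 2 and 6, the best ratio for duplex valuations is $\Theta(k)$ for all $n\ge k$.

## 5 Enemy-dominant valuations

In this section $D$ is enemy-dominant with finite spread $\lambda\ge1$. After scaling, positive values are at least $1$ and negative values are at least $-\lambda$. Put
$$K=\lceil\lambda k\rceil,\qquad\theta=5K,\qquad T=10K.$$

A hostile edge may now have negative weight, so it cannot always receive rate $1$. Nor can it simply receive rate $h_ih_j$: an agent who is rejected by a heavy friend could invent friendships in order to become heavy and meet her. We need a rate that the rejected agent cannot raise.

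For $u\in U\subseteq N$, let $M_U(u)$ be the set of neighbors of $u$ in $U$ who reject $u$. Let $e_U(u)$ count her other neighbors in $U$. We write $U-u$ for $U\setminus\{u\}$, and $y^+$ for $\max\{y,0\}$.

**Definition 1.** The *exposure* of $u$ in $U$ is defined, by induction on $|U|$, as
$$\Phi_U(u)=\min\Bigg\{1,\ \frac{(e_U(u)-k)^++\sum_{w\in M_U(u)}\Phi_{U-u}(w)}{\theta}\Bigg\}. \tag{8}$$

By induction, $\Phi_U(u)$ depends only on the declarations of the members of $U$, and never decreases when $U$ grows. We will also use the following consequence of the cap:
$$\text{for fixed }U,\text{ each agent belongs to at most }k\text{ of the sets }M_U(u). \tag{9}$$

**Lemma 7.** *If $Q$ induces minimum degree at least $T$ in $G$, then $\Phi_Q(u)=1$ for all $u\in Q$.*

*Proof.* Suppose that $B=\{u\in Q:\Phi_Q(u)<1\}$ is nonempty. By (9) and averaging, some $j\in B$ satisfies $|M_Q(j)\cap B|\le k$. Let $\Delta\ge T$ be her degree in $Q$.

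We bound the effect of deleting $j$. For $u\in Q-j$, let
$$\delta(u)=\max\{\Phi_U(u)-\Phi_{U-j}(u):\{u,j\}\subseteq U\subseteq Q\}.$$
In the numerator of (8), agent $j$ herself contributes at most $1$, and only if she is adjacent to $u$. Deleting her reduces the term of any other $w$ by at most $\delta(w)$. Therefore
$$\theta\,\delta(u)\le\mathbf 1_{uj\in G}+\sum_{w\in M_Q(u)-j}\delta(w).$$
Summing over $u$ and using (9), we get $\sum_u\delta(u)\le\Delta/(\theta-k)\le\Delta/4$.

All but at most $k$ members $w$ of $M_Q(j)$ have $\Phi_Q(w)=1$, and $e_Q(j)+|M_Q(j)|=\Delta$. So the numerator defining $\Phi_Q(j)$ is at least
$$e_Q(j)-k+\sum_{w\in M_Q(j)}\big(\Phi_Q(w)-\delta(w)\big)\ge\frac{3\Delta}4-2k>\theta .$$
This contradicts $j\in B$. ∎

**Lemma 8.** *Let $H$ be a graph on $N$ that agrees with $G$ on $N-i$. If $j\ne i$ is heavy in $H$, then $\Phi_{N-i}(j)=1$.*

*Proof.* Remove $i$, if present, from the $(T+1)$-core of $H$. The remaining set contains $j$ and induces minimum degree at least $T$ in $G$. Apply Lemma 7 and monotonicity. ∎

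In particular, $h_ih_j\le h_j\le\Phi_{N-i}(j)$, so the following rates are admissible in Lemma 5.

**Mechanism $\mathcal M_E$.** *Set $T=10K$. Prescribe rate $1$ for every non-hostile edge. If $i$ likes $j$ and $j$ rejects $i$, prescribe rate $\Phi_{N-i}(j)$. Run the lottery of Lemma 5.*

**Theorem 9.** *For enemy-dominant valuations of finite spread $\lambda$ with at most $k$ enemies per agent, $\mathcal M_E$ is strategyproof in expectation and has approximation ratio $320\lceil\lambda k\rceil+2$.*

*Proof.* Fix an agent $i$ and a deviation, and define $J$, $L$ and the primed quantities as in Theorem 6. Exposures in subsets of $N-i$ are unaffected by the deviation.

*Friends.* Let $j$ be a true friend. If $j$ does not reject $i$, then $x_{ij}=1\ge x'_{ij}$. Otherwise $x_{ij}=\Phi_{N-i}(j)$. After the deviation, this rate either stays the same or becomes $h'_ih'_j$, which is no larger by Lemma 8. Thus no friend's rate increases, and the deviation costs at least $cL$ in utility from friends.

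*The bound (6) still holds.* Let $H$ be $G'$ with the edges $ij$, for $j\in J$, added. Then $G\subseteq H$. Let $J_0=\{j\in J:x_{ij}<1\}$. Each $j\in J_0$ has $\Phi_{N-i}(j)<1$, so by Lemma 8 she is not heavy in $H$. Deleting the edges $ij$ with $j\in J_0$ from $H$ therefore changes no $t$-core with $t>T$, and hence no value of $h$.

For $j\in J\setminus J_0$, Lemma 5 gives $1-h'_ih'_j\le2(x_{ij}-x'_{ij})$. Applying Lemma 4 to these edges alone proves (6).

*Enemies.* Let $\ell$ be a true enemy. We claim that
$$x_{i\ell}-x'_{i\ell}\le\frac{2L}{5K}. \tag{10}$$
If $\ell$ does not like $i$, this follows from (7). So suppose that $\ell$ likes $i$, in which case $x_{i\ell}=\Phi_{N-\ell}(i)$. The claim is immediate if $x'_{i\ell}=1$. Otherwise $x'_{i\ell}=\Phi'_{N-\ell}(i)<1$, and Lemma 8, applied to the profile after the deviation, gives $h'_i=0$.

Compare the numerators defining $\Phi_{N-\ell}(i)$ and $\Phi'_{N-\ell}(i)$. New neighbors can only increase the latter, and the lost neighbors are exactly those in $J$.

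- If $j\in J$ does not reject $i$, losing her reduces the numerator by at most $1$. Since $h'_i=0$, we have $x_{ij}-x'_{ij}\ge1/2$.
- If $j\in J$ rejects $i$, the reduction is $\Phi_{N-\ell-i}(j)\le\Phi_{N-i}(j)=x_{ij}$. Since $h'_i=0$, we have $x'_{ij}=0$.

The total reduction is thus at most $2L$, and dividing by $\theta$ proves (10). The deviation saves at most $c\lambda k\cdot2L/(5K)\le cL$ on enemies. Hence $\mathcal M_E$ is strategyproof.

*Approximation ratio.* Let $W$ be the total weight of the non-hostile edges. All other pairs have non-positive weight, so $\mathrm{OPT}\le W$.

Agent $u$ is incident to at least $(e_N(u)-k)^+$ non-hostile edges, each of weight at least $1$. Summing (8) over all agents, and using monotonicity and (9), we obtain
$$\theta\sum_u\Phi_N(u)\le2W+k\sum_u\Phi_N(u).$$
Thus $\sum_u\Phi_N(u)\le W/(2K)$.

Whenever $u$ rejects $\ell$, we have $x_{u\ell}\le\Phi_{N-\ell}(u)\le\Phi_N(u)$, whether or not the pair is an edge. Discarding the positive values on hostile edges, we conclude that
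$$\mathbb E[SW]\ge c\Big(W-\lambda k\sum_u\Phi_N(u)\Big)\ge\frac{cW}2\ge\frac{\mathrm{OPT}}{320K+2}. \qquad ∎$$

## 6 Conclusion and future work

For a fixed finite set of values containing $0$, capping the number of enemies makes the best randomized ratio bounded independently of the number of agents, unless the set is interleaved.

Two quantitative questions remain. One is the logarithmic gap when every friend is worth strictly more than any enemy costs. The other is whether Theorem 9 needs to depend on $\lambda$. We have not optimized the constants. Moreover, our mechanisms enforce the cap on declarations and may give an agent negative utility. It would be interesting to remove either feature.

We also leave the deterministic case open. Here the $O(n^2)$ bound stated in [10] needs care, because Mechanism $\mathcal M_2$, as written in that preprint, is manipulable with a single enemy. Let the only nonzero values be $v_1(3)=v_3(2)=v_2(4)=1$ and $v_2(3)=-1$, with the agents in their natural order. Agent 3 is a sink in the terminology of [10], and the pair $\{1,3\}$ is formed. If agent 2 declares $d_2(3)=0$, agent 3 is no longer a sink, and $\{2,4\}$ is formed instead. None of our results uses that mechanism.
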